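# The Approximable Gain of the Disjoint 2-Catalog Segmentation Problem with Unequal Catalogs

Claude

*Autonomous unpublished manuscript*

**Abstract** In the disjoint 2-catalog segmentation problem with catalog sizes $(1-\varepsilon)r$ and $(1+\varepsilon)r$, the larger catalog alone can serve a fraction $(1+\varepsilon)/2$ of the demand. We ask how much can be gained over this fraction when the optimum gains a constant $\delta$. For $0\le\varepsilon\le1/2$, we give a randomized polynomial-time algorithm with expected gain $\Omega(\delta)\exp(-O(\varepsilon/\delta))$. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, no such algorithm guarantees more than $O(\delta)\exp(-\Omega(\varepsilon/\delta))$. Under the same assumptions, for fixed rational $\varepsilon\in[0,1)$, the gain has a constant-factor approximation if and only if the catalogs have equal sizes.

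**Keywords** disjoint 2-catalog segmentation; approximation algorithm; semidefinite programming; small-set expansion

## 1 Introduction

Given $2r$ items and a family of customers, each interested in some of the items, the disjoint 2-catalog segmentation problem asks for a partition of the items into catalogs of sizes $r-k$ and $r+k$. Each customer receives one catalog, and the number of interests served is to be maximized. Catalog segmentation is due to Kleinberg, Papadimitriou and Raghavan [1]. For $k=0$, ratios 0.65 and 0.73 were obtained in [2] and [3]. Zhou and Zhang [4] studied unequal catalogs, with a ratio that falls from 0.699 to 0.52 as $\varepsilon=k/r$ grows from 0 to 0.2. Stronger relaxations later gave the ratios 0.85 [5] and 0.8776 [6] for the related Max-Bisection problem.

Sending the $r+k$ most popular items to everybody already serves a fraction $(1+\varepsilon)/2$ of the interests, which is 0.6 at $\varepsilon=0.2$. If everybody likes everything, nothing better exists. We call the excess over this fraction the *gain*. If the optimal gain is $\delta$, what gain can be found efficiently, and how does it depend on $\varepsilon$? A fixed ratio below 1 guarantees no gain when $\delta$ is small.

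This type of measure was studied by Håstad and Venkatesh [7]. For bipartite quadratic problems without a size constraint, Alon and Naor [8] recover a constant fraction of the gain. For Max-Cut the answer is $\Theta(\delta/\log(1/\delta))$, with hardness based on Unique Games [9, 10]. To our knowledge the question has not been considered for unequal catalogs.

In this paper we show that the loss is exponential in $\varepsilon/\delta$. With $q=(1-\varepsilon)/2$, the best gain achievable in randomized polynomial time lies between

$$\delta\exp\Big(-\frac{253(1+\varepsilon/\delta)}{q^2}\Big)\qquad\text{and}\qquad\frac{25\delta}{q}\exp\Big(-\frac{q\varepsilon}{48\delta}\Big)$$

for fixed rational $\varepsilon\in[0,1)$ and fixed $0<\delta\le q$. The lower bound is unconditional. The upper bound assumes the Small-Set Expansion Hypothesis (SSEH) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. We do not optimize the constants or the dependence on $q$ as $q\to0$, and we claim no new ratio for the original objective.

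## 2 The gain of a disjoint 2-catalog segmentation

Let $G=(X,Y,E)$ be a bipartite graph with $n=2r$ items $X$ and with customers $Y$, none of them isolated. Let $0\le k<r$. A segmentation consists of partitions $X=X_1\cup X_2$ and $Y=Y_1\cup Y_2$ with $|X_1|=r-k=qn$. If $\omega$ edges lie inside $X_1\cup Y_1$ or inside $X_2\cup Y_2$, its gain is $\omega/|E|-(1-q)$. Denote the optimal gain by $\gamma^*$, so that $0\le\gamma^*\le q$.

Let $N_j$ be the neighborhood of customer $j$, and put

$$P=\Big\{x\in[0,1]^X:\sum_i x_i=qn\Big\},\qquad w_j=\frac{|N_j|}{|E|},\qquad p_j(x)=\frac1{|N_j|}\sum_{i\in N_j}x_i.$$

If $x$ is the indicator of $X_1$ and each customer takes the better catalog, the gain is $F(x)=\Lambda(x)+\Gamma(x)$, where

$$\Lambda(x)=q-\sum_jw_jp_j(x),\qquad \Gamma(x)=\sum_jw_j(2p_j(x)-1)_+.$$

Here $t_+=\max\{t,0\}$. Both $\Gamma$ and $F$ are convex on $P$.

Fix $0<\delta\le q$ and set

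$$H=1+\varepsilon/\delta,\qquad T=\big\lceil(2200H/(q^2\delta))^4\big\rceil.$$

Let $\mathcal K$ be the cone of positive semidefinite matrices $M$, indexed by $\{0\}\cup X\cup Y$, such that

$$M_{aa}=M_{0a}\ \ (a\in X\cup Y),\qquad \sum_{i\in X}M_{0i}=qnM_{00},\qquad \frac1{|E|}\sum_{ij\in E}(2M_{ij}-M_{0j})\ge\frac\delta2M_{00}.$$

Our relaxation has a matrix $M^\sigma$ for each sequence $\sigma$ of at most $T$ pairs from $(X\cup Y)\times\{0,1\}$. It is the following feasibility problem (SDP):

$$\begin{aligned}
&M^\sigma\in\mathcal K,\qquad M^\emptyset_{00}=1,\\
&M^\sigma=M^{\sigma,(a,0)}+M^{\sigma,(a,1)},\qquad M^{\sigma,(a,0)}_{0a}=0,\qquad M^{\sigma,(a,1)}_{0a}=M^{\sigma,(a,1)}_{00}.
\end{aligned}$$

The second line is imposed for all $|\sigma|<T$ and $a\in X\cup Y$.

The problem is feasible if $\max_P\Gamma\ge\delta/2$. Indeed, the maximum is attained at a 0–1 vector $x$. Let $y_j$ indicate that $p_j(x)>1/2$, and let $z=(1,x,y)$. Take $M^\sigma=zz^{\mathsf T}$ if $z_a=b$ for every pair $(a,b)$ in $\sigma$, and $M^\sigma=0$ otherwise.

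As usual, we treat semidefinite programs and real arithmetic as exact.

## 3 Algorithm

The input is a graph with $\gamma^*\ge\delta$.

**Step 1.** Let $x^0$ indicate the $qn$ items of smallest degree. If $F(x^0)\ge\delta/2$, output $x^0$. Otherwise solve (SDP), and extract the vectors $u_i$ and numbers $\mu_i$ of Lemma 2 below.

**Step 2.** Choose $c$ uniformly from $(0,1)$ and, independently, a vector $g\sim N(0,I)$. Put $\kappa=q(1-c)$ and $\theta=\sqrt{q\kappa/20}$. For $i\in X$, put

$$b_i=c\mu_i+\kappa,\qquad B_i=1-b_i,\qquad A_i=5B_i/\kappa,\qquad z_i=\theta u_i/B_i.$$

**Step 3.** Let $D_i$ be the density of $N(-z_i,\,I-A_iz_iz_i^{\mathsf T})$ with respect to $N(0,I)$. Set

$$\tilde x_i=1-B_iD_i(g),\qquad \bar x=\frac1n\sum_i\tilde x_i.$$

**Step 4.** If $\bar x>q$, let $x=q\tilde x/\bar x$. Otherwise increase coordinates of $\tilde x$ to obtain $x\in P$. Convert $x$ into a segmentation by Lemma 1, and output the better of this segmentation and $x^0$.

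**Remark 1.** The conditioning argument behind Step 1 is from [5, 11]. Shrinking the biases $\mu_i$ linearly appears in [6], and rounding by a function of a Gaussian projection appears in [12]. The new ingredient is the function in Step 3, whose conditional expectation dominates a linear function far into the Gaussian tail. This matters because a customer contributes nothing to $\Gamma$ until the smaller catalog holds a majority of that customer's items.

**Remark 2.** For $\varepsilon=0$, a constant fraction of $\gamma^*$ can be found even when $\gamma^*$ tends to zero with $n$. Let $C$ be the $Y\times X$ adjacency matrix and $\Pi$ the orthogonal projection onto vectors of sum zero. Then $F(x)=\|C(2x-\mathbf 1)\|_1/(2|E|)$. The algorithm of [8] finds a sign vector $y$ for which $\|C\Pi y\|_1$ is, in expectation, at least 0.56 times its maximum over sign vectors. The point $x=\mathbf 1/2+\Pi y/4$ lies in $P$ and satisfies $\mathbb EF(x)\ge0.28\gamma^*$. Lemma 1 converts it into a segmentation.

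## 4 Analysis of the algorithm

**Lemma 1.** *Let $x\in P$. A segmentation with gain at least $F(x)$ can be computed in polynomial time, and $\max\{F(x),F(x^0)\}\ge q\Gamma(x)$.*

**Proof.** If $x$ is not integral, it has two fractional coordinates. Vary them with their sum fixed. By convexity, $F$ is at least $F(x)$ at one endpoint of the resulting segment of $P$, and this endpoint has fewer fractional coordinates. Repeating proves the first claim.

The point $x'=q(\mathbf 1-x)/(1-q)$ lies in $P$, and $qx+(1-q)x'=q\mathbf 1$. Hence $q\Lambda(x)+(1-q)\Lambda(x')=0$. Since $x^0$ maximizes $\Lambda$ on $P$, we have $F(x^0)\ge\Lambda(x')$. Thus $qF(x)+(1-q)F(x^0)\ge q\Gamma(x)$. □

**Lemma 2.** *From a solution of (SDP), one can compute a unit vector $v_0$ and vectors $v_a$ with $\mu_a:=\langle v_0,v_a\rangle=\|v_a\|^2\in[0,1]$ such that, for $u_i=v_i-\mu_iv_0$:*

*(1) $\sum_{i\in X}\mu_i=qn$ and $\frac1{|E|}\sum_{ij\in E}(2\langle v_i,v_j\rangle-\mu_j)\ge\delta/2$;*

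*(2) $\langle v_i,v_a\rangle\le\mu_a$ for all $i\in X$ and $a\in X\cup Y$;*

*(3) $\frac1n\sum_{i\in X}\langle u_i,v_a\rangle^2\le\mu_a/T$ for all $a\in X\cup Y$.*

**Proof.** Every $M\in\mathcal K$ satisfies $0\le M_{0a}\le M_{00}$. Call $M^\sigma_{00}$ the mass of $\sigma$. If it is positive, take Gram vectors of $M^\sigma/M^\sigma_{00}$ and define $\Psi(\sigma)=\frac1n\sum_{i\in X}\mu_i^2\in[0,1]$. These vectors satisfy (1).

Suppose $|\sigma|<T$. If $\mu_a=0$, then $v_a=0$, and (2) and (3) hold for $a$. Let $\mu_a>0$. By positive semidefiniteness, row $a$ of $M^{\sigma,(a,0)}$ vanishes, and rows $a$ and $0$ of $M^{\sigma,(a,1)}$ coincide. So the child $\sigma,(a,1)$ has relative mass $\mu_a$, and its numbers $\mu_i'$ satisfy

$$\langle v_i,v_a\rangle=\mu_a\mu_i',\qquad \langle u_i,v_a\rangle=\mu_a(\mu_i'-\mu_i).$$

This gives (2).

Each $\mu_i$ is the mass-weighted mean of its values at the two children. Therefore the weighted mean of $\Psi$ over these children is at least $\Psi(\sigma)+\frac{\mu_a}{n}\sum_i(\mu_i'-\mu_i)^2$. If (3) fails for $a$, moving to a suitable child of positive mass increases $\Psi$ by more than $1/T$. Starting from $\emptyset$, this happens fewer than $T$ times. □

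Note that $\|u_i\|^2=\mu_i(1-\mu_i)$ and $\langle u_i,u_{i'}\rangle=\langle u_i,v_{i'}\rangle$.

**Lemma 3.** *For every fixed $c$, Step 3 is well defined and has the following properties.*

*(1) $0\le\tilde x_i\le1$ and $\mathbb E\tilde x_i=b_i$.*

*(2) $\tilde x_i$ is a smooth $L$-Lipschitz function of $\langle g,u_i\rangle$, where $L^2=1/(2(1-c))$.*

*(3) If $\xi$ is a unit vector, $t\ge3$ and $\theta t\langle u_i,\xi\rangle\le B_i-\kappa/2$, then*

$$\mathbb E[\tilde x_i\mid\langle g,\xi\rangle=t]\ge b_i+\theta t\langle u_i,\xi\rangle.$$

**Proof.** We omit the index $i$. If $u=0$, then $D=1$ and all claims hold, so let $u\ne0$. From $b=c\mu+(1-c)q$ and $B=c(1-\mu)+(1-c)(1-q)$ we get

$$b\ge\max\{\kappa,q\mu\},\qquad B\ge c(1-\mu)+\kappa,\qquad B\ge(1-\mu)/2.\tag{1}$$

In particular, $A\ge5$ and $bB\ge\kappa/2$. Put $\nu=A\|z\|^2$. Then

$$\nu=\frac{q\mu(1-\mu)}{4B}\le\frac b2\le\frac12,\qquad \frac1{2A}\le\frac b5,\qquad \|z\|\le\frac13.$$

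So the covariance matrix in Step 3 is positive definite, and $\mathbb ED=1$ gives $\mathbb E\tilde x=b$.

With $y=\langle g,u\rangle/\|u\|$, completing the square gives

$$D(g)=\frac{\exp(1/(2A))}{\sqrt{1-\nu}}\exp\Big(-\frac{\nu\,(y+\|z\|/\nu)^2}{2(1-\nu)}\Big).$$

The leading factor is at most $\exp(\nu+1/(2A))\le e^b\le1/B$, which proves claim (1). The derivative of $BD$ in $y$ is at most $\sqrt{2\nu}$ in absolute value. Since $2\nu/\|u\|^2=q/(2B)\le L^2$, claim (2) follows.

For claim (3), put $a=\langle z,\xi\rangle$ and $s=ta$, so that $s\le1-\kappa/(2B)$. The conditional expectation of $D$ is the ratio of the two marginal densities in direction $\xi$, namely

$$\psi=(1-Aa^2)^{-1/2}\exp\Big(\frac{t^2}2-\frac{(t+a)^2}{2(1-Aa^2)}\Big).$$

Using $Aa^2\le1/2$, $|a|\le t/9$ and $t\ge3$, we obtain

$$\begin{aligned}
\ln\psi&\le Aa^2+\frac{t^2}2-\frac{(1+Aa^2)(t+a)^2}2\\
&\le-s-Aa^2\Big(\frac{(t+a)^2}2-1\Big)\le-s-\frac{As^2}5=-s-\frac{Bs^2}\kappa.
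\end{aligned}$$

On the other hand,

$$\ln(1-s)\ge-s-\frac{s^2}{2\min\{1,1-s\}}\ge-s-\frac{Bs^2}\kappa.$$

Hence $\psi\le1-s$, and $1-B\psi\ge b+Bs$ as required. □

For a customer $j$ with $\mu_j>0$, define the margin

$$m_j=\frac2{\mu_j|N_j|}\sum_{i\in N_j}\langle v_i,v_j\rangle-1,$$

and put $m_j=0$ if $\mu_j=0$. Lemma 2(1) says that $\sum_jw_j\mu_jm_j\ge\delta/2$.

**Lemma 4.** *If $\mu_jm_j\ge\delta/4$, then the point $x$ of Step 4 satisfies*

$$\mathbb E(2p_j(x)-1)_+\ge\frac{q\,\mu_jm_j}{1536H^2}\exp(-250H/q^2).$$

**Proof.** Write $\mu=\mu_j$, $m=m_j$, $\xi=v_j/\sqrt\mu$ and $\lambda=\varepsilon/m$. Then $\lambda\le\lambda/\mu\le4\varepsilon/\delta$, so $1+\lambda\le4H$. With probability at least $\sqrt\mu/(16H)$,

$$c=\frac{\lambda+\zeta}{1+\lambda}\quad\text{for some }\zeta\in\Big[\frac{\sqrt\mu}2,\frac{3\sqrt\mu}4\Big].\tag{2}$$

Fix such a $c$. It satisfies

$$c\ge\frac{\sqrt\mu}2,\qquad 1-c\ge\frac1{4(1+\lambda)}\ge\frac1{16H},\qquad c(m+\varepsilon)-\varepsilon=\zeta m.$$

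Let $t_0=c/(\theta\sqrt\mu)$. Since $\theta^2\le1/80$, we have $t_0\ge4$. The inequality $(\lambda+\zeta)^2\le(1+\lambda)(\lambda+\zeta^2)$ gives

$$t_0^2=\frac{20c^2}{q^2(1-c)\mu}\le\frac{80(\lambda+\zeta^2)}{q^2\mu}\le\frac{320H}{q^2}.\tag{3}$$

We first bound the margin of $j$ before Step 4. By Lemma 2(2),

$$\theta t_0\langle u_i,\xi\rangle=c\big(\langle v_i,v_j\rangle/\mu-\mu_i\big)\le c(1-\mu_i).$$

If $|t/t_0-1|\le\kappa/2$, then $3\le t\le5t_0/4$, and (1) gives

$$\theta t\langle u_i,\xi\rangle\le c(1-\mu_i)+\kappa/2\le B_i-\kappa/2.$$

For these $t$, Lemma 3(3) bounds $\mathbb E[2p_j(\tilde x)-1\mid\langle g,\xi\rangle=t]$ from below by an affine function of $t$. Its value at $t_0$ is $2\kappa+c(1+m)-1=\zeta m$. Thus on one of the two intervals $J$ of length $\kappa t_0/2$ with endpoint $t_0$,

$$\mathbb E[2p_j(\tilde x)-1\mid\langle g,\xi\rangle=t]\ge m\sqrt\mu/2\qquad(t\in J).\tag{4}$$

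Next we bound the loss in Step 4, where $x_i\ge\tilde x_i-|\bar x-q|/q$ for every $i$. We have $\mathbb E\bar x=q$. The Gaussian Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$, with Lemmas 2(3) and 3(2), gives

$$\operatorname{Var}\bar x\le\frac{L^2}{n^2}\sum_{i,i'}|\langle u_i,u_{i'}\rangle|\le L^2T^{-1/2}.$$

The conditional law of $g$ given $\langle g,\xi\rangle=t$ is the law of $g+(t-\langle g,\xi\rangle)\xi$. By the same two lemmas, this substitution changes $\bar x$ by at most $L\,|t-\langle g,\xi\rangle|\,T^{-1/2}$. For $t\in J$ we have $t+2\le24\sqrt H/q$ by (3), and also $L^2\le8H$. Therefore

$$\mathbb E\big[|\bar x-q|\ \big|\ \langle g,\xi\rangle=t\big]\le L(t+2)T^{-1/4}\le\frac{68H}{q}T^{-1/4}\le\frac{q\delta}{32}.$$

Replacing $\tilde x$ by $x$ in (4) thus loses at most $\delta/16\le m\sqrt\mu/4$. The conditional expectation of $(2p_j(x)-1)_+$ is consequently at least $m\sqrt\mu/4$ for $t\in J$.

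Finally, $J$ has length at least $2\kappa\ge q/(8H)$ and lies in $[0,5t_0/4]$. By (3),

$$\Pr[\langle g,\xi\rangle\in J]\ge\frac q{24H}\exp(-250H/q^2).$$

Multiplying this by $m\sqrt\mu/4$ and by the probability of (2) proves the lemma. □

**Theorem 5.** *Let $0\le\varepsilon<1$ and $\gamma^*\ge\delta>0$. The algorithm runs in time $(|X|+|Y|)^{\mathrm{poly}(1/\delta)}$, and its expected gain is at least*

$$\delta\exp\big(-253(1+\varepsilon/\delta)/q^2\big).$$

**Proof.** Since $\delta\le q$, the number $T$ is polynomial in $1/\delta$, which gives the running time. If the algorithm stops in Step 1, its gain is at least $\delta/2$. Otherwise $\Lambda<\delta/2$ on $P$, so $\max_P\Gamma\ge\delta/2$ and (SDP) is feasible.

Customers with $\mu_jm_j\ge\delta/4$ contribute at least $\delta/4$ to $\sum_jw_j\mu_jm_j$. By Lemmas 1 and 4, the expected gain is at least

$$q\,\mathbb E\Gamma(x)\ge\frac{q^2\delta}{6144H^2}\exp(-250H/q^2).$$

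For $y=H/q^2\ge4$ we have $6144H^2/q^2\le6144y^2\le e^{3y}$, and the theorem follows. □

## 5 The upper bound on the achievable gain

Let $W$ be a symmetric stochastic matrix on a finite set $V$. Expectations over $V$ are uniform. For $U\subseteq V$, write

$$\operatorname{vol}(U)=\frac{|U|}{|V|},\qquad \operatorname{stay}(U)=\frac1{|U|}\sum_{u,v\in U}W(u,v).$$

SSEH was proposed by Raghavendra and Steurer [13]. We use the following consequence, proved in [14, Appendix A.2]; see also [15, Conjecture 8]. *For all $\eta>0$ and $Q\ge1$ there is $s>0$ for which it is NP-hard to distinguish these cases:*

- *Yes: some $U$ has $\operatorname{vol}(U)=s$ and $\operatorname{stay}(U)\ge1-\eta$.*
- *No: every $U$ with $s\le\operatorname{vol}(U)\le Qs$ has $\operatorname{stay}(U)\le\eta$.*

We may assume that $s|V|$ is an integer. For $\eta<1$ we may also assume $s<1/Q$, since otherwise $U=V$ excludes the No case.

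Our reduction uses randomly permuted tuples of vertices, as do [13, 14] and Manurangsi's reduction to hypergraph bisection [15], the closest earlier hardness result. That result concerns hyperedges contained in a set. We need an exponentially small bound on hyperedges having a majority in a set, and obtain it from a martingale. The next lemma is an elementary case of the known connection between small-set expansion and hypercontractivity [16].

**Lemma 6.** *Let $0<\eta<1$, $C\ge1$ and $Q\ge2C/\sqrt\eta$. In the No case, every $h:V\to[-1,1]$ with $\mathbb Eh^2\le Cs$ satisfies $\mathbb E|Wh|^3\le4C\eta^{1/4}s$.*

**Proof.** Put $a=\eta^{1/4}$, $U_1=\{|h|>a\}$ and $U_2=\{|Wh|>2a\}$. Since $\mathbb E(Wh)^2\le\mathbb Eh^2$, both sets have volume at most $Cs/a^2$. Choose $U\supseteq U_1\cup U_2$ with $s\le\operatorname{vol}(U)\le2Cs/a^2$. On $U_2$ we have $W\mathbf 1_U\ge|Wh|-a>a$. Hence

$$a\operatorname{vol}(U_2)\le\operatorname{stay}(U)\operatorname{vol}(U)\le2Ca^2s.$$

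It follows that $\mathbb E|Wh|^3\le2aCs+\operatorname{vol}(U_2)\le4aCs$. □

**Theorem 7.** *Assume SSEH. Fix a rational $\varepsilon\in(0,1)$ and $\delta>0$ such that*

$$\delta':=\frac{25\delta}q\exp\Big(-\frac{q\varepsilon}{48\delta}\Big)<\delta.$$

*For instances with $k/r=\varepsilon$, it is NP-hard to distinguish $\gamma^*\ge\delta$ from $\gamma^*\le\delta'$.*

**Proof.** The hypothesis implies $\delta\le q\varepsilon/8$. Take $\eta$ small and $Q=2/(q\sqrt\eta)$. Below, $o(1)$ refers to $\eta\to0$ with $\varepsilon,\delta$ fixed; in particular $s=o(1)$. Set

$$R=\lfloor q/s\rfloor,\qquad \ell=\Big\lfloor\frac{2\delta}{\varepsilon s}\Big\rfloor,\qquad \tau=\frac{2\varepsilon}{1+\varepsilon}.$$

For small $\eta$ we have $\ell/R\le3\delta/(q\varepsilon)<1/2$, $\ell s\le1/8$ and $1/(2R)\le s/q$.

Choose $a\in V^\ell$ uniformly. Given $a$, generate the coordinates of $z\in V^R$ independently as follows. For $i\le\ell$, draw $z_i$ from $W(a_i,\cdot)$ with probability $\tau$, and uniformly otherwise. For $i>\ell$, draw $z_i$ uniformly. Then $z$ is uniform on $V^R$.

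Call $f:V^R\to[0,1]$ *admissible* if it is symmetric in its coordinates and has mean $q$. For such $f$, define

$$p(a)=\mathbb E[f(z)\mid a],\qquad \operatorname{val}(f)=\mathbb E(2p(a)-1)_+.$$

We estimate $\max_f\operatorname{val}(f)$ in both cases and then build the graph.

*The Yes case.* Let $f(z)=1$ if some coordinate of $z$ lies in $U$, and $f(z)=1-(1-q)(1-s)^{-R}$ otherwise. This function is admissible because $(1-s)^R\ge1-q$. Put $\chi=(\operatorname{stay}(U)-s)/(1-s)=1-o(1)$. For $i\le\ell$,

$$\Pr[a_i\notin U,\ z_i\notin U]=(1-s)(1-s+\tau\chi s).$$

Let $I$ indicate that no coordinate of $a$ lies in $U$. Then $\mathbb EI=(1-s)^\ell$ and $\mathbb E[I(1-p)]=(1-q)(1-s+\tau\chi s)^\ell$. Since $\mathbb Ep=q$ and $2(1-q)=1+\varepsilon$,

$$\begin{aligned}
\operatorname{val}(f)&\ge\mathbb E[(1-I)(2p-1)]\\
&=(1+\varepsilon)\big[(1-s+\tau\chi s)^\ell-(1-s)^\ell\big]-\varepsilon\big[1-(1-s)^\ell\big]\\
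&\ge2\varepsilon\chi\,\ell s(1-\ell s)-\varepsilon\ell s\ \ge\ \tfrac32\delta-o(1).
\end{aligned}$$

*The No case.* Let $f$ be admissible and $Z_i=\mathbb E[f(z)\mid a_1,\dots,a_i]$. This martingale has $Z_0=q$ and $Z_\ell=p(a)$. Fix $i\le\ell$, condition on $a_1,\dots,a_{i-1}$, and let

$$h(v)=\mathbb E[f(z)\mid a_1,\dots,a_{i-1},\,z_i=v]-Z_{i-1}.$$

Then $|h|\le1$, $\mathbb Eh=0$ and $Z_i-Z_{i-1}=\tau(Wh)(a_i)$.

Under this conditioning, $z_i,\dots,z_R$ are independent, uniform, and independent of the earlier coordinates. By symmetry, for each $i'\ge i$, the variable $h(z_{i'})$ is the orthogonal projection of $f(z)-Z_{i-1}$ onto the mean-zero functions of $z_{i'}$. These subspaces are mutually orthogonal, and $f(z)$ has variance at most $1/4$. Bessel's inequality gives

$$\mathbb Eh^2\le\frac1{4(R-i+1)}\le\frac1{2R}\le\frac sq.$$

So the increment has conditional variance at most $\tau^2/(2R)$. By Lemma 6 with $C=1/q$, its conditional absolute third moment is at most $4\eta^{1/4}s/q$.

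Put $\lambda=q/(12\delta)$. Applying $e^y\le1+y+y^2/2+|y|^3e^{|y|}/6$ to $\lambda$ times each increment in turn yields

$$\ln\mathbb Ee^{\lambda(p-q)}\le\frac{\lambda^2\tau^2\ell}{4R}+\frac{\lambda^3e^\lambda\eta^{1/4}\ell s}{q}\le\frac{3\lambda^2\varepsilon\delta}q+o(1)=\frac{q\varepsilon}{48\delta}+o(1).$$

Now $2p-1=2(p-q-\varepsilon/2)$ and $y_+\le e^{\lambda y-1}/\lambda$. For small $\eta$, therefore,

$$\operatorname{val}(f)\le\frac2\lambda\exp\Big(\frac{q\varepsilon}{48\delta}-\frac{\lambda\varepsilon}2\Big)=\frac{24}{25}\delta'.$$

*The graph.* Choose a large even constant $d$ with $qd$ an integer, and let $X=V^R\times\{1,\dots,d\}$. To generate a customer, choose $a$, draw $d$ conditionally independent copies of $z$, and permute the coordinates of each copy independently and uniformly. If the results are $z^1,\dots,z^d$, the neighborhood is $\{(z^1,1),\dots,(z^d,d)\}$. For the moment, weight the customers by their probabilities.

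Given $x\in P$, let $f(z)$ be the average of $x_{(\pi z,t)}$ over all coordinate permutations $\pi$ and all $t$. This $f$ is admissible, and every admissible function arises in this way. Given $a$, the quantity $p_j(x)$ has mean $p(a)$ and variance at most $1/(4d)$. Thus $\Lambda(x)=0$ and

$$|F(x)-\operatorname{val}(f)|\le d^{-1/2}.$$

There are at most $|V|^{Rd}$ neighborhoods, and their probabilities are computable in polynomial time. Replace them by polynomially many unweighted customers whose distribution is within total variation distance $1/d$ of the given one. All degrees equal $d$, so $F$ changes by at most $1/d$. By Lemma 1, the resulting simple graph satisfies $|\gamma^*-\max_f\operatorname{val}(f)|\le2d^{-1/2}$. Taking $\eta$ small and $d$ large completes the proof. □

For rational $\varepsilon\in[0,1)$ and $0<\delta\le q$, let $\rho(\varepsilon,\delta)$ be the supremum of the expected gains that randomized polynomial-time algorithms can guarantee on instances with $k/r=\varepsilon$ and $\gamma^*\ge\delta$.

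**Theorem 8.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For rational $\varepsilon\in[0,1)$ and $0<\delta\le q$,*

$$\delta\exp\Big(-\frac{253(1+\varepsilon/\delta)}{q^2}\Big)\le\rho(\varepsilon,\delta)\le\frac{25\delta}q\exp\Big(-\frac{q\varepsilon}{48\delta}\Big).$$

*For fixed $\varepsilon$, the gain has a randomized polynomial-time constant-factor approximation if and only if $\varepsilon=0$.*

**Proof.** The lower bound is Theorem 5. Let $\delta'$ denote the upper bound. Suppose first that $\delta'<\delta$. Gains are at most 1, so an algorithm whose expected gain exceeds $\delta'$ by a constant exceeds $\delta'$ with constant probability. Repeating it would decide the problem of Theorem 7.

If $\delta'\ge\delta$, it suffices to show $\rho(\varepsilon,\delta)\le\delta$. Consider graphs in which some customers are adjacent to all items and the others have degree one. If the latter account for a fraction $\alpha$ of the edges, then $\gamma^*=q\alpha$. Every rational $\alpha\in[0,1]$ occurs, which gives the bound.

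For $\varepsilon>0$, the ratio $\delta'/\delta$ tends to zero with $\delta$, so no constant factor is achievable. For $\varepsilon=0$, Remark 2 gives one. □

Table 1 lists the resulting orders under the assumptions of Theorem 8.

Table 1

| Imbalance | Promised gain | $\rho(\varepsilon,\delta)$ | Implied constants |
|---|---|---|---|
| $0\le\varepsilon\le1/2$ | $\delta\ge\varepsilon/1000$ | $\Theta(\delta)$ | absolute |
| $0<\varepsilon\le1/2$ | $\delta\le\varepsilon/1000$ | $\delta\exp(-\Theta(\varepsilon/\delta))$ | absolute |
| fixed $0<\varepsilon<1$ | $\delta\to0$ | $\exp(-\Theta(1/\delta))$ | depend on $\varepsilon$ |

In particular, throughout the range $0\le\varepsilon\le0.2$ tabulated in [4], a constant fraction of a fixed promised gain $\delta$ can be recovered exactly when $\varepsilon=O(\delta)$.
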